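# EXPONENTIALLY MANY SUBPROBLEMS ARE NEEDED FOR ASYMMETRIC VARIATIONAL INEQUALITIES OF LARGE NEGATIVE INDEX OVER BLACK-BOX CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods replace a variational inequality by a sequence of optimization problems or monotone variational inequalities over the same set. We ask how many such subproblems are necessary when the mapping is known and the set, an arbitrary closed convex subset of the unit ball, is accessible only through the subproblems. Let the mapping be $q+Mx$, and let $\nu$ be the number of negative eigenvalues of $M+M^T$. If $M$ is symmetric, one subproblem suffices. We prove that for every asymmetric $M$ with $\nu$ above an absolute constant, every $q$ and all small $\varepsilon$, the worst-case number needed for accuracy $\varepsilon$ is $(1/\varepsilon)^{\Theta(\nu)}$. The lower bound allows randomization, nonconvex subproblems solved to global optimality, and subproblems that couple many copies of the set. It holds even if $M-M^T$ has rank two. It extends to smooth nonlinear mappings under a condition on the Jacobian at one point.

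**Key Words.** Variational inequality, matrix splittings, iterative methods, oracle complexity, lower bounds.

## 1. INTRODUCTION

Given a mapping $f$ and a convex set $K\subset R^n$, the variational inequality $(f,K)$ asks for a point $y\in K$ with $f(y)^T(y'-y)\ge0$ for all $y'\in K$. Most iterative methods for it solve a sequence of simpler problems over $K$. These are usually (i) optimization problems, as in projection methods and the PIES algorithm, or (ii) monotone variational inequalities, as in proximal methods.

Pang [10] organized the convergence theory of such methods for the linear complementarity problem around matrix splittings. He distinguished four approaches, based on symmetry, norm contraction, vector contraction and monotonicity of the iterates. He closed by proposing a similar theory for variational inequalities. Sufficient conditions for convergence were then given by Ahn and Hogan [1], Pang and Chan [11] and Dafermos [5]. The familiar guarantees for arbitrary convex sets rest on some form of symmetry or monotonicity of $f$. Others use a special structure of $K$, or a joint property of $f$ and $K$ such as the Minty condition [2]. This leaves open whether a better choice of subproblems could handle other mappings on arbitrary convex sets.

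This paper gives a negative answer for methods that reach $K$ only through their subproblems. Take any affine mapping whose matrix is asymmetric and whose symmetric part has $\nu\ge607$ negative eigenvalues. For small $\varepsilon$, every such method needs $\varepsilon^{-c\nu}$ subproblems on some convex set, where $c>0$ is an absolute constant. A grid search over the negative eigenspace needs $O(\varepsilon^{-\nu})$ subproblems. It is therefore optimal up to a constant factor in the exponent. We also obtain a nonlinear lower bound. It characterizes gradients and monotone mappings as the only $C^2$ mappings whose direct sums can all be handled with one fixed exponent.

The closest earlier results are the exponential query bounds for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis [8] and Rubinstein [12], and those for min-max problems in [6, 3]. There a nonlinear mapping is constructed to be hard, and is examined through local queries. Here the mapping is prescribed, known and possibly affine, and each query solves a global problem over the unknown set. Hazan and Koren [7] proved lower bounds for zero-sum games with best-response oracles, which optimize over a given family of linear objectives. We allow arbitrary objectives.

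The proof has three parts. First, following the idea of [8, 12], we move the zero of a vector field to the end of a long random curve. Our field is designed to differ from a gradient by a single term. Second, a rapid spiral like that of Nash [9] generates this term from a rotation in one fixed plane. This is why any asymmetry suffices. Third, a resampling argument shows that a subproblem uncovers only a short piece of the curve.

Section 2 describes the methods considered. Section 3 states the results and reduces them to one lower bound. Sections 4, 5 and 6 carry out the three parts of its proof, and Section 7 discusses its scope.

## 2. THE BASIC MODEL

Norms are Euclidean. Let $f$ be continuous on a convex set $\Omega\subset R^n$, and let $K$ range over the nonempty compact convex subsets of $\Omega$. A point $y$ is an *$\varepsilon$-solution* of $(f,K)$ if $y\in K$ and
$$\operatorname{gap}(y):=\max_{y'\in K}f(y)^T(y-y')\le\varepsilon .$$

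A *subproblem of order $m$* is a rule $R$ that assigns a reply $R(K)$ to each $K$. The reply lists $m$ points of $K$ and may contain other data. Write $K\subset_yK'$ if $K\cap O\subset K'$ for some neighborhood $O$ of $y$. We call $R$ *consistent* if $R(K)=R(K')$ whenever both of the following hold:

(2.1) $K\subset_yK'$ for every point $y$ listed in $R(K)$;

(2.2) $K'\subset_yK$ for every point $y$ listed in $R(K')$.

This is a weakened form of Samuelson's weak axiom of revealed preference [13].

**Method of size $k$.** The method knows $f$, $\Omega$ and $\varepsilon$, but not $K$. It poses at most $k$ consistent subproblems, each of order at most $k$, and then returns a point. Each choice may depend on all earlier replies and on random bits. No limit is placed on its other computations.

The next proposition shows what the model includes. Recall that $g$ is *pseudomonotone* if $g(z')^T(z-z')\ge0$ implies $g(z)^T(z-z')\ge0$. Monotone mappings are pseudomonotone.

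**Proposition 1.** *Let $Y$ be a fixed nonempty compact convex set of auxiliary variables, and put $Z=K^m\times Y$. The following subproblems of order $m$ are consistent.*

*(a) Return the lexicographically least global minimizer over $Z$ of a given lower semicontinuous function.*

*(b) Return the lexicographically least solution of $(g,Z)$, where $g$ is a given continuous pseudomonotone mapping on $\Omega^m\times Y$.*

*They remain consistent if the reply includes the normal cones of $K$ at the listed points.*

Thus a method may use the steps of any matrix splitting $M=B+C$ with $B$ symmetric or positive semi-definite. It may use any function splitting $f=g+h$, in the sense of [10, Section 7], with $g$ a gradient or monotone. The splitting may change at every step. Projections and linear minimizations are also included. The tie-breaking rule is immaterial for a method that must accept whichever solution it is given.

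**Proof of Proposition 1.** Suppose (2.1) and (2.2) hold, and let $z\in Z$ and $z'\in Z'$ be the two replies. Then $z\in Z'$ and $z'\in Z$. It suffices to show that each point solves the other problem, since the lexicographic rule then gives $z=z'$. In case (a) this is immediate.

In case (b), we have $g(z')^T(z-z')\ge0$, so $g(z)^Tz'\le g(z)^Tz$. Hence $z'$, like $z$, minimizes the linear function $g(z)^T(\cdot)$ over $Z$. Near $z'$ the set $Z'$ is contained in $Z$. So $z'$ minimizes this function locally over $Z'$, and globally by convexity. The function has the same value at $z$, so $z$ solves $(g,Z')$. The other direction is symmetric.

Once $z=z'$, conditions (2.1) and (2.2) say that $K$ and $K'$ coincide near the listed points. Their normal cones there are therefore equal. ∎

## 3. THE NUMBER OF SUBPROBLEMS

Write a square matrix as $M=S+U$, with $S$ symmetric and $U$ skew-symmetric. The *index* of $M$ is the number of negative eigenvalues of $S$.

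**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ be the unit ball, let $f(y)=q+My$, and let $\nu$ be the index of $M$.*

*(a) If $M$ is symmetric, one subproblem of order one solves $(f,K)$ for every $K$.*

*(b) For every $M$ and $\varepsilon>0$, at most $(1+24\|M\|/\varepsilon)^\nu$ monotone subproblems of order one give an $\varepsilon$-solution for every $K$.*

*(c) Suppose that $M$ is asymmetric, $\nu\ge607$ and $\varepsilon$ is sufficiently small. For every method of size at most $\varepsilon^{-c\nu}$, there is a set $K$ on which it returns an $\varepsilon$-solution with probability at most $\varepsilon^{c\nu}$.*

Part (c) follows from a local result. If $f(a)\ne0$, the *reduced Jacobian* at $a$ is the bilinear form of $Df(a)$ restricted to the hyperplane $f(a)^\perp$.

**Theorem 2.** *Let $f$ be twice continuously differentiable on a closed ball $\Omega$ with center $a$, and let $f(a)\neq0$. Suppose that*

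*(3.1) the reduced Jacobian at $a$ is asymmetric;*

*(3.2) its index $\nu$ is at least $606$.*

*Then the conclusion of Theorem 1(c) holds for all sufficiently small $\varepsilon$, with an absolute constant $c>0$.*

**Corollary 1.** *Let $f$ be twice continuously differentiable on an open convex set $\Omega$, and define $F_p(y_1,\dots,y_p)=(f(y_1),\dots,f(y_p))$ on $\Omega^p$. If $f$ is a gradient or is monotone, one subproblem solves $(F_p,K)$ for every $K$. Otherwise, for every $p\ge609$ and all sufficiently small $\varepsilon$, a method that finds an $\varepsilon$-solution with probability at least $1/2$ for every $K$ has size greater than $\varepsilon^{-c(p-3)}$.*

Several remarks are in order. First, neither hypothesis of Theorem 2 can be dropped. If $f$ is a positive function times a gradient, its reduced Jacobian is symmetric. If $f$ is pseudomonotone, its reduced Jacobian has index zero [4]. In either case one subproblem suffices.

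Second, the threshold for $\varepsilon$ does not involve the dimension. Put $Df(a)=M=S+U$. There are a $\nu$-dimensional subspace $V_1\subset f(a)^\perp$, orthonormal vectors $v_1,v_2\in V_1$ and numbers $\mu,\sigma_0>0$ such that
$$v^TSv\le-\mu|v|^2\quad(v\in V_1),\qquad v_2^TUv_1=\sigma_0. \tag{1}$$
Indeed, (3.2) gives a subspace on which $S$ is negative definite. By (3.1), a small change in two of its basis vectors makes the form $U$ nonzero on it. Let $L$ bound the operator norms of $Df$ and $D^2f$ on $\Omega$. The proof gives a threshold depending only on $\mu$, $\sigma_0$, $L$, $|f(a)|$ and the radius of $\Omega$. For example,
$$f(y)=-y+(-y_2,\,y_1,\,0,\dots,0,\,1)^T$$
on the unit ball requires a method of size exponential in $n$ at a *fixed* accuracy. Without the rotation in the first two coordinates, one subproblem would suffice.

Third, consider the direct sum of $n/2$ copies of $\begin{pmatrix}1&-4\\0&1\end{pmatrix}$. This is a K-matrix, covered by the vector-contraction and monotone approaches of [10]. On the nonnegative orthant its Jacobi splitting terminates in two steps. Its index is $n/2$, so Theorem 1(c) applies for large $n$. The matrix hypotheses behind these two approaches therefore do not yield efficient methods of our kind on general convex sets.

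We now derive Theorem 1 and the corollary from Theorem 2. The grid in part (b) is similar to that used by Vavasis [14] for indefinite quadratic programs.

**Proof of Theorem 1.** For (a), minimize $q^Ty+\frac12y^TMy$ over $K$.

For (b), we may assume $M\ne0$. Put $L=\|M\|$, and let $P$ be the orthogonal projector onto the negative eigenspace of $S$. Then $f+LP$ is monotone. For $w$ in the unit ball of the range of $P$, let $y(w)$ solve the monotone problem over $K$ with mapping $f(y)+2L(Py-w)$. Adding the inequalities for $y=y(w)$ and $y'=y(w')$ gives
$$L|P(y-y')|^2\le2L(w-w')^TP(y-y').$$
So $w\mapsto Py(w)$ is a 2-Lipschitz map of this ball into itself, and it has a fixed point by Brouwer's theorem. The ball has a net of radius $\varepsilon/(12L)$ with at most $(1+24L/\varepsilon)^\nu$ points. One of them satisfies $|Py(w)-w|\le\varepsilon/(4L)$. For that point, $\operatorname{gap}(y(w))\le4L|Py(w)-w|\le\varepsilon$.

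For (c), suppose a nonzero skew form $U$ vanishes on a hyperplane $w^\perp$. Then $U$ maps $w^\perp$ onto the line through $w$. Hence $U$ has rank two and $w$ lies in its range. Since $\operatorname{rank}M\ge\nu\ge3$, we can choose $a$ in the open unit ball with $f(a)\ne0$ and, if $U$ has rank two, with $f(a)$ outside its range. The reduced Jacobian at $a$ is then asymmetric and has index at least $\nu-1$. Apply Theorem 2 on a small ball about $a$, and halve $c$. ∎

**Proof of Corollary 1.** If $f$ is a gradient or is monotone, the same is true of $F_p$. Otherwise $Df$ is asymmetric at some point $a_1$ and has positive index on some open set. That set contains a point $a_2$ with $f(a_2)\ne0$. At $a=(a_1,a_1,a_2,\dots,a_2)$, the skew part of $DF_p$ has rank at least four, so it vanishes on no hyperplane. The reduced Jacobian has index at least $p-3$, and Theorem 2 applies. ∎

## 4. THE HIDDEN CURVE

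Let $D\ge300$ be an integer, and let $\delta>0$ be smaller than a suitable absolute constant. Put
$$h=\delta^8,\qquad \xi=\delta^{D/2},\qquad k=\lfloor\delta^{-D/300}\rfloor,\qquad N=k(k+1)+3 .$$
Then $N+1\le6k^2\le\delta^{-D/100}$. From now on $C$ denotes absolute constants, which may change from line to line. They do not depend on $D$. Call a $C^1$ function *moderate* if its values, its gradient and the Lipschitz constant of its gradient are bounded by $\delta^{-C}$.

Let $E$ be a maximal $h$-separated subset of the unit ball of $R^D$. By comparison of volumes, $|E|\ge h^{-D}$, and a ball of radius $r\ge h$ contains at most $(3r/h)^D$ points of $E$. Choose the entries of $e=(e_0,\dots,e_N)$ independently and uniformly from $E$. Then
$$\Pr\{|e_j-v|\le r\}\le(3r)^D\qquad(v\in R^D,\ r\ge h). \tag{2}$$

Call $e$ *regular* if $|\sum_j\lambda_je_j|\ge\delta\max_j|\lambda_j|$ whenever at most eight of the $\lambda_j$ are nonzero. In a violating combination, normalize a largest coefficient to 1 and round the others to multiples of $2\delta/7$. The resulting vector has norm at most $2\delta$. Hence (2) gives
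$$\Pr\{e\text{ is not regular}\}\le(N+1)^8(9/\delta)^7(6\delta)^D\le\xi. \tag{3}$$

Let $b$ be the cardinal cubic B-spline supported on $[0,4]$. It is nonnegative and $C^2$, it equals $s^3/6$ on $[0,1]$, and it is at least $1/6$ on $[1,3]$. Moreover $\sum_jb(s-j)=1$ and $\sum_jj\,b(s-j)=s-2$, with sums over all integers. Put
$$b_0(s)=\sum_{j\le0}(1+j/4)\,b(s-j),\qquad b_j(s)=b(s-j)\quad(j\ge1),$$
and define
$$\gamma(s)=\sum_{j=0}^Nb_j(s)e_j\qquad(-6\le s\le N+1).$$
For $s\le1$ we have $\gamma(s)=\frac14(s+2)e_0$, so the curve begins as a segment through the origin. For $i\ge0$, its restriction to $s\le i+1$ depends only on $e_0,\dots,e_i$. The usual formulas for derivatives of B-splines give $|\gamma|\le1$, $|\dot\gamma|\le2$ and $|\ddot\gamma|\le4$, and show that $\ddot\gamma$ is 8-Lipschitz. Let $T$ be the set of points at distance less than $3h$ from the curve.

**Lemma 1.** *There is an absolute constant $c_0>0$ such that the following hold for regular $e$.*

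*(a) $|\gamma(s)-\gamma(s')|\ge c_0\delta\min\{|s-s'|,1\}$.*

*(b) $|\gamma(s)+\lambda\dot\gamma(s)|\ge3\delta/16$ for $s\ge1$ and $\lambda\ge0$.*

*(c) Each $x\in T$ has a unique nearest point $\gamma(s(x))$. Any stationary point $s$ of $|x-\gamma(s)|^2$ with $|x-\gamma(s)|<3h$ equals $s(x)$.*

*(d) Put $u(x)=x-\gamma(s(x))$. On the part of $T$ where $-6<s(x)<N+1$, the vector $\nabla s$ is a positive multiple of $\dot\gamma(s)$, and*
$$\nabla(\tfrac12|u|^2)=u,\qquad u\perp\nabla s,\qquad\tfrac14\le|\nabla s|\le\delta^{-C}.$$
*There $u$ and $\nabla s$ are locally Lipschitz with constant $\delta^{-C}$.*

**Proof.** Let $\beta(s)=(b_j(s))_{j\ge0}$. The vectors $\beta(s)$ and $\dot\beta(s)$ are supported on a common set of at most four indices. The identity $\sum_j(j+4)b_j(s)=s+2$ shows that $\beta$ is injective and that $\dot\beta$ never vanishes. For $s\ge4$, increasing $s$ by one merely shifts $\beta$. Compactness therefore gives
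$$\max_j|b_j(s)-b_j(s')|\ge c_0\min\{|s-s'|,1\}$$
for $|s-s'|\le10$. For $|s-s'|>10$ the supports are disjoint and the left side is at least $1/4$. Regularity now gives (a).

The sum $\sum_jb_j$ is a spline with nondecreasing coefficients, so it is nondecreasing. It equals $3/4$ at $s=1$. Thus some entry of $\beta(s)+\lambda\dot\beta(s)$ is at least $3/16$, which gives (b).

By (a), we have $|\dot\gamma|\ge c_0\delta$, and the parameters with $|x-\gamma(s)|<3h$ span an interval of length $O(\delta^7)$. On this interval $|x-\gamma|=O(\delta^7)$. So the second derivative of $\frac12|x-\gamma(s)|^2$, namely
$$\Delta=|\dot\gamma|^2-(x-\gamma)^T\ddot\gamma,$$
lies between $\frac12|\dot\gamma|^2$ and $2|\dot\gamma|^2$. Strict convexity gives (c). The implicit function theorem, applied to $(x-\gamma(s))^T\dot\gamma(s)=0$, gives $\nabla s=\dot\gamma/\Delta$. Part (d) follows from this formula. ∎

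Fix a smooth function $\eta$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\eta'\le2$. For regular $e$ and $x\in T$, write $s=s(x)$ and $\rho=|u(x)|^2/h^2$, and define
$$\begin{aligned}
A_-&=4\,\eta(2-\rho)\,\eta(s+5)\,\eta(N-s),\\
A_+&=4\,\eta(\rho-2)\,\eta(5-\rho)\,\eta(s+5)\,\eta(N-s),\\
\kappa&=\eta(4-\rho)\,\eta(s)\,\eta(N-s),\\
\pi&=2-\tfrac12|x|^2+\tfrac12|u|^2 .
\end{aligned}$$
Note that $0\le\pi\le3$. The functions $A_-$, $A_+$ and $\kappa\pi$ are supported where $\rho\le5$ and $-5\le s\le N$. Extended by zero, they are moderate on $R^D$ by Lemma 1(d). Put
$$\chi=\tfrac12|x|^2+\kappa\pi,\qquad G=\nabla\chi+(A_+^2-A_-^2)\nabla s, \tag{4}$$
where the last term is zero outside the supports of $A_\pm$. Call $x$ *terminal* if $x\in T$ and $s(x)>N-1$.

**Lemma 2.** *If $e$ is regular and $x$ is not terminal, then $|G(x)|\ge h$.*

**Proof.** Outside $T$ we have $G=x$, and $|x|\ge3h$ because the curve passes through the origin. If $x\in T$ and $s\le-5$, then again $G=x$, and $|x|\ge3\delta/4-3h\ge h$.

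Suppose $-5<s\le-4$. Then $G=u+\gamma+(A_+^2-A_-^2)\nabla s$, and $\gamma$ is a negative multiple of $\nabla s$. If $\rho\ge1$, then $|G|\ge|u|\ge h$. If $\rho\le1$, then $A_+=0$, so $|G|\ge|\gamma|\ge\delta/2$.

Finally suppose $-4\le s\le N-1$. Since $\nabla\pi=-\gamma$,
$$\nabla\chi=u+(1-\kappa)\gamma+\pi\,\eta(4-\rho)\eta'(s)\nabla s-2h^{-2}\pi\,\eta'(4-\rho)\eta(s)\,u. \tag{5}$$
There are three cases.

(i) If $\rho\le1$ or $3\le\rho\le4$, then $|A_+^2-A_-^2|=16$. By (5), $|\nabla\chi^T\nabla s|\le|\nabla s|+6|\nabla s|^2\le10|\nabla s|^2$. Hence $|G|\ge6|\nabla s|\ge1$.

(ii) If $1\le\rho\le3$, the last term of (5) vanishes. The vector $(1-\kappa)\gamma$ is parallel to $\nabla s$ for $s\le1$ and is zero for $s\ge1$. So the component of $G$ orthogonal to $\nabla s$ is $u$, and $|G|\ge h$.

(iii) If $\rho\ge4$, then $G=u+\gamma+\lambda\dot\gamma$ with $\lambda\ge0$. For $s\le1$ this gives $|G|\ge|u|\ge h$. For $s\ge1$, Lemma 1(b) gives $|G|\ge3\delta/16-3h\ge h$. ∎

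## 5. THE FEASIBLE SET

We first generate the non-gradient term of (4) from one planar rotation. Identify $R^2$ with the complex plane, write $z=(x,\zeta)\in R^D\times R^2$, and let
$$Q=\{(x,\zeta):|x|\le2,\ |\zeta|\le1\}.$$
For regular $e$, define the complex-valued function
$$W(x)=\alpha\big(A_+\exp(\mathrm i\omega s)+A_-\exp(-\mathrm i\omega s)\big),\qquad\omega=2/\alpha^2 .$$
Since $A_+A_-=0$, we have $|W|=\alpha(A_++A_-)$. Choose $\alpha=\delta^C$ so that $|W|\le1/2$ and $\big|\nabla|W|\big|\le h/2$. Put
$$\psi_e(z)=\chi(x)+\tfrac12|\zeta|^2-\operatorname{Re}(\bar\zeta W)+\tfrac14|W|^2+|W|,\qquad\Gamma(z)=\nabla\psi_e(z)+(0,\mathrm i\zeta).$$
The function $\psi_e$ is moderate on $Q$.

**Lemma 3.** *Let $e$ be regular and $z=(x,\zeta)\in Q$.*

*(a) $\psi_e(z)\ge\frac12|z|^2$, with equality unless $x\in T$ and $-5<s(x)<N$.*

*(b) If $x$ is not terminal, then $|\Gamma(z)|\ge\delta^C$.*

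*(c) $z-\lambda\Gamma(z)\in Q$ for $0\le\lambda\le\delta^C$.*

**Proof.** Part (a) follows from $\kappa\pi\ge0$ and $|\zeta|\le1$.

The two components of $\Gamma$ are
$$\Gamma_\zeta=(1+\mathrm i)\zeta-W,\qquad\Gamma_x=\nabla\chi-\operatorname{Re}(\bar\zeta\,\nabla W)+\tfrac12\operatorname{Re}(\overline W\nabla W)+\nabla|W| .$$
Substitute $\zeta=\frac12(1-\mathrm i)(W+\Gamma_\zeta)$ in the second formula. The two real parts combine to give $\frac12\operatorname{Im}(\overline W\nabla W)$, plus a term of norm at most $|\Gamma_\zeta||\nabla W|$. Wherever one of $A_\pm$ is nonzero, the other vanishes identically nearby. Hence
$$\tfrac12\operatorname{Im}(\overline W\nabla W)=\tfrac12\alpha^2\omega(A_+^2-A_-^2)\nabla s=(A_+^2-A_-^2)\nabla s .$$
It follows that $|\Gamma_x-G|\le h/2+|\Gamma_\zeta||\nabla W|$. If $x$ is not terminal, Lemma 2 gives $|\Gamma|(1+|\nabla W|)\ge h/2$. This proves (b).

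For (c), note that $\Gamma_x=x$ if $|x|\ge3/2$. Otherwise it suffices that $\lambda|\Gamma_x|\le1/2$. For the other component and $\lambda\le1/2$,
$$|\zeta-\lambda\Gamma_\zeta|\le|1-\lambda-\mathrm i\lambda|+\lambda|W|\le(1-\lambda/2)+\lambda/2=1 .\qquad∎$$

Now let $f$ satisfy the hypotheses of Theorem 2, with $V_1,v_1,v_2,\mu,\sigma_0$ as in (1). Take $D=\lceil\nu/2\rceil-3$, so that $D\ge300$ and $D\ge\nu/3$. From here on, $\delta$ is also small in terms of $\mu,\sigma_0,L,|f(a)|$ and the radius of $\Omega$. The exponents $C$ remain absolute.

Choose $\sigma=\delta^C\le\sigma_0$ so that, for every regular $e$, we have $\sigma\psi_e\le1$ on $Q$ and $\sigma\nabla\psi_e$ is $\mu$-Lipschitz there.

The vectors of $V_1$ orthogonal to $v_1,v_2,Uv_1,Uv_2$ form a space of dimension at least $\nu-4$. A skew form always vanishes on a subspace of at least half the dimension. So this space has a subspace of dimension $D+1$ on which the form $U$ vanishes. Split that subspace orthogonally into a copy of $R^D$ and the span of a unit vector $v_3$.

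Put $v_2'=v_2\cos\vartheta+v_3\sin\vartheta$, where $\cos\vartheta=\sigma/\sigma_0$. Identify $z=(x,\zeta)$ with
$$x+(\operatorname{Re}\zeta)v_1+(\operatorname{Im}\zeta)v_2'\in V_1 .$$
This identification is an isometry. On its image, the form $U$ is represented by the map $z\mapsto(0,\mathrm i\sigma\zeta)$.

Define
$$\Theta_e(z)=-\tfrac12z^TSz+\sigma\psi_e(z)\qquad(z\in Q).$$
By (1) and the choice of $\sigma$, this function is convex. Its gradient is $2L$-Lipschitz, and $0\le\Theta_e\le3L+1$. For all $z,z'\in Q$,
$$(Mz+\nabla\Theta_e(z))^T(z-z')=\sigma\,\Gamma(z)^T(z-z'). \tag{6}$$
With $w=f(a)/|f(a)|^2$ and a small $r>0$, put
$$K(e)=\{a+rz+r^2tw:\ z\in Q,\ \Theta_e(z)\le t\le3L+1\}.$$
For irregular $e$, use the same definition with $\psi_e=\frac12|z|^2$. By the *$x$-coordinate* of $y\in R^n$ we mean the orthogonal projection of $(y-a)/r$ onto $R^D$.

**Lemma 4.** *There are a choice $r=\delta^C$ and an absolute constant $C_1$ such that every $K(e)$ is a nonempty compact convex subset of $\Omega$ with the following property. If $e$ is regular, $y\in K(e)$ and $\operatorname{gap}(y)<\delta^{C_1}$, then the $x$-coordinate of $y$ is terminal.*

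**Proof.** The first assertion is clear for small $r$. Let $y,y'\in K(e)$ have coordinates $(z,t)$ and $(z',t')$. Since $V_1\perp f(a)$, Taylor's theorem gives
$$f(y)^T(y-y')=r^2\big[t-t'+(Mz)^T(z-z')\big]+O(r^3),$$
with a constant depending only on $L$ and $|f(a)|$.

Take $z'=z-\lambda\Gamma(z)$ and $t'=\Theta_e(z')$, where $\lambda=\delta^C$ satisfies Lemma 3(c) and $\lambda\le\sigma/(2L)$. Since $t\ge\Theta_e(z)$, equation (6) shows that the bracket is at least
$$\sigma\lambda|\Gamma(z)|^2-L\lambda^2|\Gamma(z)|^2\ge\tfrac12\sigma\lambda|\Gamma(z)|^2 .$$
If the $x$-coordinate of $y$ is not terminal, Lemma 3(b) bounds this below by $\delta^{C_2}$ for an absolute $C_2$. Choose $r=\delta^{C_2+1}$. For small $\delta$ we obtain $\operatorname{gap}(y)\ge\frac12r^2\delta^{C_2}\ge\delta^{3C_2+3}$. ∎

## 6. THE INFORMATION IN A REPLY

It remains to show that no method of size $k$ is likely to find a terminal point. For $0\le i\le N-3$, define the *tail* $T_i(e)\subset R^D$ as the union of

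- the points within distance $4h$ of the arc $\gamma([i+1+\delta^2/4,\,N+1])$, and
- the closed balls of radius $\delta^2$ about the points $\gamma(l+1)$, $i<l\le N$.

**Lemma 5.** *(a) For fixed $x$ and fixed $e_0,\dots,e_i$, the probability that $x\in T_i(e)$ is at most $\xi$.*

*(b) Let $e$ and $\tilde e$ be regular and agree in entries $0,\dots,i$. Let $y$ have $x$-coordinate $x$, where $|x-\gamma(i+1)|>\delta^2$ and $x\notin T_i(\tilde e)$. Then $K(e)\subset_yK(\tilde e)$.*

**Proof.** For each $s\ge i+1+\delta^2/4$ there is a $j>i$ with $b_j(s)\ge\delta^6/384$. Condition on all entries except $e_j$. Then (2) gives
$$\Pr\{|x-\gamma(s)|\le6h\}\le(6912\,\delta^2)^D\le\delta^D .$$
Since $|\dot\gamma|\le2$, it is enough to consider a grid of spacing at most $h$, with at most $2(N+1)/h$ values of $s$. Likewise $b_l(l+1)=1/6$, so each ball contains $x$ with probability at most $(18\delta^2)^D\le\delta^D$. The total is at most $3(N+1)\delta^{D-8}\le\xi$. This proves (a).

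For (b), let $\tilde\gamma$ be the curve of $\tilde e$, and consider $z'=(x',\zeta)\in Q$ with $|x'-x|<h$. The arc $\tilde\gamma([i+1,i+1+\delta^2/4])$ lies within $\delta^2/2$ of $\gamma(i+1)$. Together with $x\notin T_i(\tilde e)$, this shows that $x'$ is farther than $3h$ from $\tilde\gamma([i+1,N+1])$.

If $\psi_{\tilde e}(z')=\frac12|z'|^2$, then $\psi_{\tilde e}(z')\le\psi_e(z')$ by Lemma 3(a). Otherwise $x'$ is at distance less than $3h$ from $\tilde\gamma$, and its nearest parameter lies in $(-5,i+1)$. The two curves coincide there, so Lemma 1(c) shows that $s(x')$ and $u(x')$ are the same for both. Hence $\psi_{\tilde e}(z')=\psi_e(z')$. In either case $\Theta_{\tilde e}(z')\le\Theta_e(z')$, which proves (b). ∎

The next lemma says that a reply almost always depends on at most $k+1$ new entries of $e$. It uses no property of the subproblem other than consistency.

**Lemma 6.** *Let $l=j+k+1\le N-3$, where $j\ge0$. Let $R$ be a consistent subproblem of order at most $k$, chosen as a function of $e_0,\dots,e_j$. Then there is a function $\hat R$ such that*
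$$\Pr\{R(K(e))\ne\hat R(e_0,\dots,e_l)\}\le10k^2\sqrt\xi .$$

**Proof.** Let $X(e)$ be the set of $x$-coordinates of the points listed in $R(K(e))$. Say that $e$ is *clear at $i$* if $e$ is regular and every point of $X(e)$ is farther than $\delta^2$ from $\gamma(i+1)$.

Fix $i$ with $j\le i\le l$. Obtain $\tilde e$ from $e$ by drawing the entries after $e_i$ afresh. The subproblem $R$ is the same for both sequences. By Lemma 5(a) and symmetry,
$$X(e)\cap T_i(\tilde e)=\emptyset\quad\text{and}\quad X(\tilde e)\cap T_i(e)=\emptyset \tag{7}$$
except with probability at most $2k\xi$. If (7) holds and both sequences are clear at $i$, then Lemma 5(b) gives conditions (2.1) and (2.2). By consistency,
$$R(K(e))=R(K(\tilde e)). \tag{8}$$

Let $\mathcal B_i$ be the set of sequences $e$ that are clear at $i$ and satisfy $X(e)\cap T_i(e)\ne\emptyset$. If both $e$ and $\tilde e$ belong to $\mathcal B_i$, then (7) fails. For otherwise (8) would give $X(e)=X(\tilde e)$, and this set would miss $T_i(e)$. Given $e_0,\dots,e_i$, the two sequences are independent and identically distributed. Jensen's inequality therefore gives
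$$\Pr\{e\in\mathcal B_i\}^2\le\Pr\{e\in\mathcal B_i,\ \tilde e\in\mathcal B_i\}\le2k\xi. \tag{9}$$

For regular $e$, the $k+1$ points $\gamma(i+1)$ with $j\le i\le j+k$ are more than $2\delta^2$ apart, by Lemma 1(a). Since $|X(e)|\le k$, the sequence $e$ is clear at one of these indices $i$. If also $e\notin\mathcal B_i$, then $X(e)$ misses $T_i(e)$. This tail contains the ball of radius $\delta^2$ about $\gamma(l+1)$, so $e$ is clear at $l$. By (3) and (9),
$$\Pr\{e\text{ is not clear at }l\}\le\xi+(k+1)\sqrt{2k\xi}.$$

Now apply the resampling with $i=l$. Equality (8) fails with probability at most
$$2\xi+2(k+1)\sqrt{2k\xi}+2k\xi\le10k^2\sqrt\xi .$$
By averaging, the same bound holds for some fixed values of $\tilde e_{l+1},\dots,\tilde e_N$. With these values, put $\hat R(e_0,\dots,e_l)=R(K(\tilde e))$. ∎

**Proof of Theorem 2.** Given a small $\varepsilon$, put $\delta=\varepsilon^{1/(C_1+1)}$ and $c=1/(900(C_1+1))$. Then $\varepsilon<\delta^{C_1}$, and
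$$\varepsilon^{-c\nu}=\delta^{-\nu/900}\le\delta^{-D/300}.$$
So it suffices to consider a method of size $k$. Fix its random bits. If it is undefined on some sequences of replies, extend it arbitrarily.

We construct a simulated run by induction. Suppose that the first $m$ simulated replies depend only on $e_0,\dots,e_{m(k+1)}$. Then so does the next subproblem $R$. Answer it by the function $\hat R$ of Lemma 6, which depends only on $e_0,\dots,e_{(m+1)(k+1)}$. Except with probability at most $10k^3\sqrt\xi$, every simulated reply is correct. In that case the simulated run is the actual run on $K(e)$.

The output of the simulated run depends only on $e_0,\dots,e_{N-3}$. All terminal points belong to $T_{N-3}(e)$. By Lemma 5(a), the $x$-coordinate of the output belongs to this set with probability at most $\xi$. By (3) and Lemma 4, the actual run therefore returns an $\varepsilon$-solution with probability at most
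$$10k^3\sqrt\xi+2\xi\le12\,\delta^{D/4-D/100}\le\delta^{D/300}\le\varepsilon^{c\nu}.$$
This holds for every choice of the random bits. Averaging over them, we find one of the finitely many sets $K(e)$ on which the method succeeds with probability at most $\varepsilon^{c\nu}$. ∎

## 7. SOME CONCLUDING REMARKS

For an asymmetric affine mapping of large index, the exponent in the worst-case number of subproblems is proportional to the index. For a symmetric one, the index plays no role. The size and rank of a nonzero skew part affect our lower bound only through the threshold for $\varepsilon$.

These are oracle bounds. The hard sets depend on $\varepsilon$ and are not given by short lists of inequalities. The results therefore do not restrict methods that read an explicit description of $K$, or that exploit a special set such as the nonnegative orthant.

We have not determined the best constant $c$, and we prove no lower bound for indices below the stated thresholds. It would be interesting to find the exact exponent for each index, and to learn how much of the lower bound survives for polyhedra with polynomially many facets.

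## REFERENCES

1. B.-H. Ahn and W. W. Hogan, "On convergence of the PIES algorithm for computing equilibria," *Operations Research* 30 (1982) 281–300.
2. I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432 (2025).
3. M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806 (2026).
4. J.-P. Crouzeix and J. A. Ferland, "Criteria for differentiable generalized monotone maps," *Mathematical Programming* 75 (1996) 399–406.
5. S. Dafermos, "An iterative scheme for variational inequalities," *Mathematical Programming* 26 (1983) 40–47.
6. C. Daskalakis, S. Skoulakis and M. Zampetakis, "The complexity of constrained min-max optimization," *Proceedings of the 53rd ACM Symposium on Theory of Computing* (2021); arXiv:2009.09623.
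7. E. Hazan and T. Koren, "The computational power of optimization in online learning," *Proceedings of the 48th ACM Symposium on Theory of Computing* (2016); arXiv:1504.02089.
8. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity* 5 (1989) 379–416.
9. J. Nash, "$C^1$ isometric imbeddings," *Annals of Mathematics* 60 (1954) 383–396.
10. J. S. Pang, "Approaches for convergence of a basic iterative method for the linear complementarity problem," Management Sciences Research Report 466, Carnegie-Mellon University (November 1980).
11. J. S. Pang and D. Chan, "Iterative methods for variational and complementarity problems," *Mathematical Programming* 24 (1982) 284–313.
12. A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science* (2016) 258–265.
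13. P. A. Samuelson, "A note on the pure theory of consumer's behaviour," *Economica* 5 (1938) 61–71.
14. S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming* 57 (1992) 279–311.
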